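# Testing the equality of Theil indices across many populations: the sharp sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

The equality of an estimable parameter in $k$ populations can be tested with a bounded number $n$ of observations per population. Several standard measures of inequality, including the Theil index and the mean log deviation, are not estimable. This paper determines how large $n$ must be to compare them without parametric assumptions. The largest variance between populations that escapes every test, however large $k$ is, equals $\exp\{-(1/3+o(1))n^2\log n\}$. If $n\sim\gamma\sqrt{\log k/\log\log k}$, the smallest detectable variance is $k^{-\min(\gamma^2/6,\,1/2)+o(1)}$, so a transition occurs at $\gamma=\sqrt3$. For large enough $\gamma$, the rate $1/(n\sqrt k)$ known for estimable parameters is attained up to a constant. The proposed tests are based on $U$-statistics and control the level in finite samples. Their optimality follows from a sharp inequality for nonnegative polynomials along the curve $y=e^x$.

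## 1 Introduction

Comparing many populations from a few observations on each requires methods different from those designed for a few large samples. For means, such methods were studied by Boos and Brownie (1995) and Akritas and Papadatos (2004), among others. Recently, Romero-Madroñal et al. (2025) treated an arbitrary estimable parameter, that is, the expectation of a kernel of fixed degree $m$. Their statistic is an unbiased estimator of the variance $D_k$ of the $k$ parameter values. It needs only $n\ge 2m$ observations per population and, under regularity conditions, detects alternatives with $D_k\gg 1/(n\sqrt k)$. They used it to compare income inequality, measured by the Gini mean difference, across 1,587 areas of the United States.

Regional inequality is also commonly measured by the Theil index or the mean log deviation (Theil, 1967), since both decompose over subgroups. The mean log deviation, $\log \mathbb E X-\mathbb E\log X$, is a smooth function of two estimable parameters. However, every estimator of it has worst-case bias at least $e^{-Cn}$ (Remark 1 below), and averaging over populations does not remove bias. This raises the question of how many observations per population such a comparison requires. Reducing the bias to a negative power of $k$ takes $n$ of order $\log k$ at least, which suggests an answer. It turns out that fewer than $\sqrt{\log k}$ observations are enough.

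Some related results are available. McCormack (2025) characterized the multinomial hypotheses that admit a nontrivial unbiased test. His Example 2 shows that an exponential curve admits none at any sample size, but it does not quantify the obstruction. For panel data, Dhaene and Weidner (2023) proposed approximate moment conditions when exact ones do not exist, aiming at a bias of order $n^{-q}$ for fixed $q$. The duality between moment matching and polynomial approximation, which we use for the lower bound, is standard in functional estimation (Lepski et al., 1999).

The closest analytic result is due to Coman and Poletsky (2003). They proved that a polynomial of degree $n$ and unit size can be as small as $\exp\{-\frac12n^2\log n+O(n^2)\}$ along a piece of the curve $y=e^x$, and no smaller. Testing homogeneity leads to the same question for *nonnegative* polynomials, which must in addition be large away from the curve. Their theorem only places the constant for nonnegative polynomials between $1/4$ and $1/2$.

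In this work that constant is shown to be $1/3$. Polynomials attaining it are constructed, and they behave like a weighted squared distance to the curve. They yield a test whose separation rate is matched by a lower bound for all tests. To our knowledge, both the inequality and the resulting sample size are new.

Section 2 introduces the model and the test statistic. Section 3 gives the results on polynomials that determine its kernel. Section 4 studies the power and contains the main theorem. Section 5 concludes, and the proofs are collected in Section 6.

## 2 Test statistic

Let $h=(h_1,h_2,h_3)$ be a measurable map from a space $(E,\mathcal E)$ to $\mathbb R^3$. For a distribution $P$ on $E$, write $\mu=\mu(P)=\mathbb E_P\{h(X)\}$. We consider the parameter
$$
\theta=\theta(P)=\log\frac{\mu_2}{\mu_3}-\frac{\mu_1}{\mu_3}. \tag{1}
$$
Some instances are the following.

| Parameter | $\theta$ | $h(x)$ |
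|---|---|---|
| Mean log deviation | $\log\mathbb EX-\mathbb E\log X$ | $(\log x,\ x,\ 1)$ |
| Theil index | $\mathbb E(X\log X)/\mathbb EX-\log\mathbb EX$ | $(-x\log x,\ 1,\ x)$ |
| Exponential risk loading | $\log\mathbb Ee^X-\mathbb EX$ | $(x,\ e^x,\ 1)$ |
| Excess of zeros over the Poisson law | $\log\mathbb P(X=0)+\mathbb EX$ | $(-x,\ I\{x=0\},\ 1)$ |

The populations $P_1,\dots,P_k$ belong to a model $\mathcal P$ satisfying the next condition.

**Assumption 1.** *The set $\mathcal P$ is convex, and*

*(i) for a known $B\ge1$, every $P\in\mathcal P$ satisfies $\mathbb E_P|h(X)|^2\le B$ and $\mu_2,\mu_3\ge1/B$;*

*(ii) $\mathcal P$ contains three distributions whose vectors $\mu$ are linearly independent.*

For the two inequality indices, one may take all distributions on $(0,\infty)$ that satisfy (i), with $B$ large enough. By (i), $\theta$ takes values in a compact interval $\Theta$.

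Independent random samples of size $n$ are observed from $P_1,\dots,P_k$. With $\theta_i=\theta(P_i)$, the hypothesis $H_0:\theta_1=\dots=\theta_k$ states that
$$
D_k=\frac1k\sum_{i=1}^k(\theta_i-\bar\theta)^2,\qquad \bar\theta=\frac1k\sum_{i=1}^k\theta_i, \tag{2}
$$
is zero. Under $H_0$ the populations may differ in any other respect.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *minimax separation* $\Delta(k,n)$ is the infimum of the numbers $\Delta>0$ for which some test rejects with probability at most $\alpha$ whenever $D_k=0$, and at least $1-\beta$ whenever $D_k\ge\Delta$.

Although $\theta$ is not estimable, every polynomial $G(\mu)$ of degree at most $n$ is. We denote by $\widehat G$ its unbiased estimator, obtained by replacing each monomial $\mu_{r_1}\cdots\mu_{r_s}$ by the $U$-statistic with kernel $h_{r_1}(x_1)\cdots h_{r_s}(x_s)$. Since the degree will grow with $n$, we need the following bound.

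**Lemma 1.** *Let $P\in\mathcal P$, and let $G$ be a real polynomial of degree $d\le n$ with $|G|\le M$ on the complex ball of centre $\mu$ and radius $1/(2B)$. Then, with $C_0=4e^2B^3$,*
$$
\mathbb V(\widehat G)\le \frac{B|\nabla G(\mu)|^2}{n}+M^2\sum_{s=2}^d\Big(\frac{C_0s}{n}\Big)^s .
$$

Let $G_t(\mu)$ be a real polynomial in $(t,\mu)$, of degree at most $n$ in $\mu$, and let $\widehat G_{t,i}$ be its estimator from the $i$th sample. The proposed statistic is
$$
T_k=\min_{t\in\Theta}\ \frac1k\sum_{i=1}^k\widehat G_{t,i}. \tag{3}
$$
For an estimable parameter one could take $G_t=(\theta-t)^2$. Minimizing over all real $t$ would then give the statistic of Romero-Madroñal et al. (2025), apart from diagonal terms.

The next lemma shows that $G_t$ need not approximate $(\theta-t)^2$. It must be accurate only on the level set $\{\theta=t\}$, and an inequality is enough elsewhere.

**Lemma 2.** *Suppose that, for some $\varepsilon,\zeta>0$ and all $P\in\mathcal P$, $t\in\Theta$,*
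$$
G_t(\mu)\ge(\theta-t)^2-\varepsilon,\qquad G_\theta(\mu)\le\varepsilon, \tag{4}
$$
$$
\mathbb V(\widehat G_t)\le\zeta(\theta-t)^2+\zeta^2,\qquad \mathbb V(\partial_t\widehat G_t)+\mathbb V(\partial_t^2\widehat G_t)\le\zeta. \tag{5}
$$
*Then the test that rejects when $T_k>\varepsilon+\zeta/\sqrt{\alpha k}$ has level $\alpha$. Its power is at least $1-\beta$ when $D_k\ge C(\varepsilon+\zeta/\sqrt k)$, where $C$ depends only on $\alpha,\beta,\Theta$.*

**Remark 1.** Consider the mean log deviation along the mixtures of two distributions with different means. The expectation of any estimator is a polynomial of degree at most $n$ in the mixing weight. The parameter is an affine function plus the logarithm of an affine function. For $j\ge2$, its $j$th Chebyshev coefficient has modulus $2\rho^{-j}/j$, for some $\rho>1$. Hence the maximal bias is at least $\rho^{-n-1}/(n+1)$. The value of $\varepsilon$ obtained below is much smaller than any fixed power of this quantity.

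## 3 Choice of the kernel

In the coordinates $x=\mu_1/\mu_3+t$ and $y=\mu_2/\mu_3$ we have $\theta-t=\log y-x$. Thus every level set of $\theta$ becomes the curve $y=e^x$.

Let $\Pi_n$ be the space of real polynomials in $(x,y)$ of total degree at most $n$. For any polynomial $Q$, let $\|Q\|$ be the sum of the moduli of its coefficients. The first result provides the kernel of the test.

**Proposition 1.** *Let $0<\eta<1/3$, $A\ge1$ and $\varepsilon=n^{-(1/3-\eta)n^2}$. There is a constant $C$ such that, for all large $n$, there exist $Q\in\Pi_n$ with $\|Q\|\le C$ and $z_0\in[0,n]$ for which*
$$
\Psi(u,v)=e^{-z_0u}\,Q(u-v,e^u)
$$
*has the following properties.*

*a) For real $u,v\in[-A,A]$, $\ \Psi(u,v)\ge v^2-\varepsilon$.*

*b) For complex $u,v$ with $|u|,|v|\le A$,*
$$
|\Psi(u,v)|\le C,\qquad |\Psi(u,0)|\le\varepsilon,\qquad |\partial_v\Psi(u,0)|^2\le\varepsilon .
$$

The second result shows that the constant $1/3$ cannot be increased, and that sums of squares do not reach it.

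**Proposition 2.** *Let $I$ be a nondegenerate compact interval, $K$ a neighbourhood in $\mathbb R^2$ of the arc $\{(x,e^x):x\in I\}$, and $\eta>0$. The following hold for all large $n$ and all $Q\in\Pi_n$.*

*a) If $Q\ge0$ on $K$, then $\max_{x\in I}Q(x,e^x)\ge n^{-(1/3+\eta)n^2}\|Q\|$.*

*b) If $Q$ is a sum of squares of real polynomials, then $\max_{x\in I}Q(x,e^x)\ge n^{-(1/4+\eta)n^2}\|Q\|$.*

Part b) is a short consequence of the theorem of Coman and Poletsky (2003), and is included for comparison.

The constant $1/3$ has an informal explanation. Making $Q$ of size $n^{-N}$ along the curve takes about $N$ linear conditions. If $Q\ge0$, its derivative across the curve then has size about $n^{-N/2}$, which accounts for $N/2$ further conditions. There are about $n^2/2$ coefficients, so $N\approx n^2/3$. The proofs must show that these conditions are quantitatively independent, and that they can be met without destroying positivity.

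## 4 Asymptotic power

Combining the previous results gives the main theorem.

**Theorem 1.** *Suppose that Assumption 1 holds and let $0<\eta<1/3$. There are positive constants $c,C,k_0,n_0$, depending only on $\mathcal P,h,\alpha,\beta,\eta$, such that for all $k\ge k_0$ and $n\ge n_0$:*

*a)* $\ \Delta(k,n)\ge c\Big\{\dfrac1{n\sqrt k}+n^{-(1/3+\eta)n^2}\Big\}$;

*b)* $\ \Delta(k,n)\le \dfrac{e^{Cn}}{\sqrt k}+n^{-(1/3-\eta)n^2}$;

*c)* $\ \Delta(k,n)\le \dfrac{C}{n\sqrt k}+n^{-cn^2}$.

*The bounds in b) and c) are attained by tests of the form in Lemma 2.*

**Corollary 1.** *Suppose that Assumption 1 holds, and put $\ell_k=\sqrt{\log k/\log\log k}$.*

1. *Both $\liminf_{k}\Delta(k,n)$ and $\limsup_{k}\Delta(k,n)$ are positive for every $n$. As $n\to\infty$, both are of the form $\exp\{-(1/3+o(1))n^2\log n\}$.*
2. *If $k\to\infty$ and $n/\ell_k\to\gamma\in(0,\infty)$, then*
$$
\Delta(k,n)=k^{-\min(\gamma^2/6,\ 1/2)+o(1)}.
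$$
3. *There is $\gamma_0$ such that $\Delta(k,n)\asymp1/(n\sqrt k)$, uniformly over large $k$ and all $n\ge\gamma_0\ell_k$.*

These results describe three situations.

- If $n$ is bounded, no test is uniformly consistent against all alternatives with $D_k$ bounded away from zero. This contrasts with the estimable case.
- If $n\sim\gamma\ell_k$ with $\gamma<\sqrt3$, the separation decreases as a power of $k$, with an exponent determined by the sample size.
- From $\gamma=\sqrt3$ onwards the exponent is $1/2$, as for an estimable parameter. By Proposition 2 b), a criterion based on a sum of squares needs $\gamma\ge2$ to make $\varepsilon$ this small.

**Remark 2.** The same conclusions hold for any bi-Lipschitz function of $\theta$, since such a function changes $D_k$ by bounded factors. This covers the Atkinson index $1-\exp(\mathbb E\log X)/\mathbb EX$. With unequal sample sizes, the upper bounds hold for $n=\min_i n_i$ and the lower bound for $n=\max_i n_i$.

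## 5 Conclusions and future work

The sample size needed to compare a Theil-type parameter across $k$ populations at the rate $k^{-1/2+o(1)}$ has been shown to be asymptotically $\sqrt{3\log k/\log\log k}$. It is far below the size needed for bias correction, because a test of homogeneity has to be accurate only along one level set.

The results have two limitations. For $n$ between $\sqrt3\,\ell_k$ and $\gamma_0\ell_k$, the separation is determined only up to a factor $k^{o(1)}$. Also, the tests are calibrated by Chebyshev's inequality with unoptimized constants, and their behaviour at moderate sample sizes has not been examined.

A studentized version of (3) would therefore be useful. Another direction concerns the Atkinson indices of irrational order, whose level sets are power curves. The work of Coman and Poletsky (2010) suggests that the answer there depends on the Diophantine properties of the order.

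## 6 Proofs

In this section $c$ and $C$ are positive constants that may change at each occurrence. They may depend on fixed quantities such as $\eta$, but not on $k$, $n$ or the polynomials involved. After the first two proofs, $n$ is assumed to be large. The facts A.1–A.4 are stated in the appendix.

**Proof of Lemma 1.** Put $Y_j=h(X_j)-\mu$. The estimator $\widehat G$ is the unique function of $h(X_1),\dots,h(X_n)$ that is symmetric, affine in each argument and equal to $G$ on the diagonal. Hence
$$
\widehat G=G(\mu)+\sum_{s=1}^d\binom ns^{-1}\sum_{j_1<\dots<j_s}\frac1{s!}D^sG(\mu)[Y_{j_1},\dots,Y_{j_s}].
$$
The summands are centred and uncorrelated. By Cauchy's estimates and polarization, the multilinear form $D^sG(\mu)/s!$ has norm at most $M(2eB)^s$. The result follows from $\mathbb E|Y_j|^2\le B$ and $\binom ns\ge(n/s)^s$. ∎

**Proof of Lemma 2.** Let $Z(t)=k^{-1}\sum_i\{\widehat G_{t,i}-G_t(\mu(P_i))\}$. Under $H_0$, $T_k\le\varepsilon+Z(\bar\theta)$ and $\mathbb V\{Z(\bar\theta)\}\le\zeta^2/k$. Chebyshev's inequality gives the level.

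In general, let $S=\max_\Theta|Z'|$. Since $S^2\le C\int_\Theta(Z'^2+Z''^2)$, condition (5) gives
$$
\mathbb E S^2\le C\zeta/k,\qquad \mathbb E Z(\bar\theta)^2\le(\zeta D_k+\zeta^2)/k .
$$
By (4),
$$
T_k\ge\min_t\big\{D_k+(t-\bar\theta)^2-\varepsilon-|Z(\bar\theta)|-|t-\bar\theta|S\big\}\ge D_k-\varepsilon-|Z(\bar\theta)|-S^2/4 .
$$
By Markov's inequality, with probability at least $1-\beta$,
$$
|Z(\bar\theta)|+S^2/4\le C\sqrt{(\zeta D_k+\zeta^2)/k}+C\zeta/k\le D_k/2+C\zeta/\sqrt k .
$$
This proves the statement on the power. ∎

Before proving the propositions we need three preliminary results. For $Q\in\Pi_n$, about $n(1-t)$ coefficients accompany the power $y^{nt}$. The first lemma shares this density between the conditions on $Q$ and those on its derivative. The function $\sigma$ in its proof is a constrained equilibrium density. The use of such densities for polynomials on a grid goes back to Rakhmanov (1996) and Dragnev and Saff (1997). The one needed here is computed directly.

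**Lemma 3.** *Let $0<\eta<1/6$. There exist $\delta>0$, smooth functions $0\le\lambda_1\le\lambda_0$ supported in $[\delta,1-2\delta]$, and constants $c_0,c_1$ such that, with*
$$
m_r=\int\lambda_r,\qquad U_r(z)=\int\log|z-s|\,\lambda_r(s)\,ds+c_r,\qquad r=0,1,
$$
*the following hold:*

*(i) $1/3-\eta\le m_0\le1/3$ and $1/6-\eta\le m_1\le1/6$;*

*(ii) $\lambda_0(t)+\lambda_1(t)\le1-2\delta-t$ for $t\in[\delta,1-2\delta]$;*

*(iii) $\min_{\mathbb C}U_0=0$, and $U_1\le U_0$ on $\mathbb C$ with equality on $\operatorname{supp}\lambda_1$.*

**Proof.** For $0\le a<b\le1$, let $R(z)=\sqrt{(z-a)(z-b)}$ be holomorphic off $[a,b]$, with $R(z)\sim z$ at infinity. Thus $R<0$ to the left of $a$ and $R>0$ to the right of $b$. Put $\Gamma=[0,a]\cup[b,1]$, $s_0=(a+b)/2$, and
$$
I_1=\int_\Gamma\frac{1-s}{R(s)}\,ds,\qquad I_2=\int_\Gamma\frac{(1-s)(s-s_0)}{R(s)}\,ds .
$$
Write $b-a=l$ and $a=w(1-l)$, with $0\le w\le1$ and $0<l<1$. Then $I_1>0$ at $w=0$ and $I_1<0$ at $w=1$. Since $(s-s_0)/R(s)\ge1$ on $\Gamma$, we have $I_2\ge1/4$ at $l=1/4$. Moreover, $I_2\to0$ uniformly as $l\to1$. By A.1 we can fix $0<a<b<1$ with $I_1=0$ and $I_2=1/6$.

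Define
$$
H(z)=R(z)\int_\Gamma\frac{(1-s)\,ds}{R(s)(z-s)} .
$$
For real $s\notin[a,b]$, a comparison of poles, jumps and values at infinity gives
$$
\frac{R(z)}{R(s)(z-s)}=\frac1{R(s)}+\frac1{z-s}+\frac1\pi\int_a^b\frac{\sqrt{(t-a)(b-t)}}{R(s)(s-t)}\,\frac{dt}{z-t}.
$$
Multiply by $1-s$ and integrate over $\Gamma$. As $I_1=0$ and $R(s)(s-t)>0$, we obtain $H(z)=\int_0^1\sigma(t)(z-t)^{-1}dt$, where $\sigma\ge0$ and $\sigma(t)=1-t$ on $\Gamma$. The mass of $\sigma$ is $\lim_{z\to\infty}zH(z)=I_2=1/6$.

For $\operatorname{Im}z>0$, Cauchy's formula in the two half-planes gives
$$
\int_{\mathbb R\setminus[a,b]}\frac{ds}{R(s)(s-z)}=\frac{\pi\mathrm i}{R(z)}.
$$
Writing $1-s=(1-z)+(z-s)$ in the definition of $H$, we get
$$
H(z)=-\pi\mathrm i(1-z)+R(z)S(z),\qquad S(z)=\int_\Gamma\frac{ds}{R(s)}+(1-z)\int_{\mathbb R\setminus[0,1]}\frac{ds}{R(s)(s-z)}. \tag{6}
$$
The first integral in $S$ is positive, because $I_1=0$ implies $(1-s_0)\int_\Gamma R^{-1}=\int_\Gamma(s-s_0)R^{-1}$. Hence $S>0$ on $(0,1)$.

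The imaginary part of (6) now shows that $\sigma(t)\le1-t$ on $[a,b]$. The real part shows that the potential $\int\log|z-s|\sigma(s)ds$ decreases on $(0,a)$, is constant on $[a,b]$ and increases on $(b,1)$. This potential is continuous, is harmonic off $[0,1]$ and tends to infinity. It therefore attains its minimum over $\mathbb C$ at every point of $[a,b]$. Let $\lambda(t)=\{1-t-\sigma(t)\}/2$ on $[0,1]$. This function is nonnegative, is supported in $[a,b]$ and has mass $1/6$.

It remains to smooth $\sigma$ and $\lambda$. Let $\psi(t)=2\delta+(1-5\delta)t$. Replace them by $(1-5\delta)\,\sigma\circ\psi^{-1}$ and $(1-5\delta)\,\lambda\circ\psi^{-1}$, so that $\sigma+2\lambda=1-3\delta-t$ on $[2\delta,1-3\delta]$. Convolve both with a smooth probability density supported in $[-\delta,\delta]$. The potential of the new $\sigma$ attains its minimum throughout $[\psi(a)+\delta,\psi(b)-\delta]$. Multiply the new $\lambda$ by a smooth cutoff supported in this interval and equal to one except within distance $\delta$ of its ends.

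Take $\lambda_0=\sigma+\lambda$ and $\lambda_1=\lambda$. Then (ii) holds, (i) holds for small $\delta$, and (iii) holds for suitable $c_0,c_1$. ∎

Fix the objects in Lemma 3, and let $V$ be the restriction of $U_0$ to $\mathbb R$. In the upper half-plane, $U_r$ is the real part of a holomorphic function with second derivative $\int\lambda_r'(s)(z-s)^{-1}ds$. This derivative is bounded and continuous up to the real axis, where the normal derivative of $U_r$ is $\pi\lambda_r$. Taylor's formula, symmetry and $U_r\le U_0$ then give a constant $\kappa>0$ such that, for all real $t_0,\tau,s$,
$$
U_r(t_0+\tau+\mathrm is)\le V(t_0)+V'(t_0)\tau+\pi\lambda_r(t_0)|s|+\kappa(\tau^2+s^2). \tag{7}
$$

Let $\mathcal F_n$ be the space of pairs $f=(f_0,f_1)$ of real polynomials in one variable with $\deg f_r\le m_rn^2$. Put
$$
N(f)=\max_{r=0,1}\ \sup_{z\in\mathbb C}|f_r(z)|\,e^{-n^2U_r(z/n)} .
$$
For a real or complex polynomial $Q(x,y)$, write $F_0(x)=Q(x,e^x)$ and $F_1(x)=(\partial_xQ)(x,e^x)$. With $\partial$ denoting differentiation, define
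$$
\Lambda_f(Q)=f_0(\partial)F_0(0)+f_1(\partial)F_1(0),\qquad \|\Lambda_f\|=\max_{l+j\le n}|\Lambda_f(x^ly^j)| .
$$
Since $p(x)e^{jx}=p(\partial_z)e^{xz}|_{z=j}$ for any polynomial $p$, we have
$$
\Lambda_f\{p(x)y^j\}=p(\partial)f_0(j)+p'(\partial)f_1(j). \tag{8}
$$

We next localize these functionals. For $t_0\in\operatorname{supp}\lambda_0$, put $z_0=nt_0$ and
$$
\phi(z)=\exp\{-n^2V(t_0)-nV'(t_0)(z-z_0)-(\kappa+1)(z-z_0)^2\},\qquad g_r=f_r\phi,
$$
$$
K_r=\lceil n\{\lambda_r(t_0)/2+\delta/8\}\rceil,\qquad L=2K_0+2K_1+2,\qquad J=\{j\in\mathbb Z:|j-z_0|\le\delta n\}.
$$
Note that $\delta n/8\le K_1\le K_0$. By Lemma 3 (ii), $0\le j\le n-L$ for every $j\in J$. For a complex polynomial $p$ of degree at most $L$ and $\xi\in[0,1]$, define
$$
p_j(x)=p(\partial_w)\{\phi(j+w)e^{xw}\}\big|_{w=0},\qquad Q_{p,\xi}(x,y)=\sum_{j\in J}e^{-2\pi\mathrm i\xi j}p_j(x)y^j .
$$
Then $Q_{p,\xi}$ has degree at most $n$. We write $\widetilde g(\xi)=\int_{\mathbb R} g(t)e^{-2\pi\mathrm i\xi t}dt$.

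**Lemma 4.** *Uniformly in $t_0$, $f$ and $p$, we have $\|Q_{p,\xi}\|\le n^{Cn}\|p\|$,*
$$
|\widetilde g_r(\omega)|\le2N(f)e^{-c\omega^2}\quad\text{for real }|\omega|\ge K_r, \tag{9}
$$
*and, for $\xi\in[0,1]$,*
$$
\Big|\Lambda_f(Q_{p,\xi})-\sum_{r=0}^1\sum_{|\nu|\le K_r}p^{(r)}\big(2\pi\mathrm i(\nu+\xi)\big)\,\widetilde g_r(\nu+\xi)\Big|\le e^{-cn^2}\|p\|\,N(f). \tag{10}
$$

**Proof.** From (7) and $V\ge0$,
$$
|\phi(z_0+\tau+\mathrm is)|\le e^{-\tau^2+(\kappa+1)s^2},\qquad
|g_r(z_0+\tau+\mathrm is)|\le N(f)\,e^{-\tau^2+\pi n\lambda_r(t_0)|s|+(2\kappa+1)s^2}. \tag{11}
$$
The first inequality and Cauchy's estimates give the bound on $\|Q_{p,\xi}\|$. Shifting the line of integration and using the second gives
$$
|\widetilde g_r(\omega)|\le\sqrt\pi\,N(f)\exp\Big[-\frac{\pi^2\{|\omega|-n\lambda_r(t_0)/2\}_+^2}{2\kappa+1}\Big].
$$
This implies (9), since $|\omega|-n\lambda_r(t_0)/2\ge c|\omega|$ when $|\omega|\ge K_r$.

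By (8) and Leibniz's rule, $\Lambda_f\{p_j(x)y^j\}=\sum_rp^{(r)}(\partial)g_r(j)$. The $g_r$ are Schwartz functions on $\mathbb R$, so Poisson summation gives
$$
\sum_{j\in\mathbb Z}e^{-2\pi\mathrm i\xi j}\sum_rp^{(r)}(\partial)g_r(j)=\sum_r\sum_{\nu\in\mathbb Z}p^{(r)}\big(2\pi\mathrm i(\nu+\xi)\big)\widetilde g_r(\nu+\xi).
$$
By (11) and Cauchy's estimates, a term with $j\notin J$ has modulus at most $n^{Cn}\|p\|N(f)e^{-(|j-z_0|-1)^2}$. By (9), a term with $|\nu|>K_r$ has modulus at most $(C|\nu|)^n\|p\|N(f)e^{-c\nu^2}$. These terms have $|j-z_0|>\delta n$ or $|\nu|>\delta n/8$, so their total is at most $e^{-cn^2}\|p\|N(f)$. ∎

**Lemma 5.** *For every $f\in\mathcal F_n$, $\ N(f)\le n^{Cn}\|\Lambda_f\|$.*

**Proof.** Let $f\ne0$. The function $\log|f_r(z)|-n^2U_r(z/n)$ is subharmonic off $n\operatorname{supp}\lambda_r$. It is bounded above at infinity because $\deg f_r\le m_rn^2$. By the maximum principle, $N(f)$ is attained for some $r$ at a point $z_0=nt_0$ with $t_0\in\operatorname{supp}\lambda_r$. We apply Lemma 4 at this $t_0$. By Lemma 3 (iii), $U_r(t_0)=V(t_0)$, and so $N(f)=|g_r(z_0)|$.

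Fix $\xi\in[0,1]$. Choose $p$ so that a prescribed one of the $L$ values of $p$ and $p'$ in (10) equals one and the others vanish. This is a Hermite interpolation problem, because $K_1\le K_0$. To solve it, let $x_0$ be the distinguished node and put
$$
q(x)=\prod_{x'\ne x_0}\frac{x-x'}{x_0-x'},
$$
where the other nodes are counted with multiplicity. The solution is $q$, $(x-x_0)q$ or $\{1-q'(x_0)(x-x_0)\}q$. The nodes have modulus at most $Cn$ and are at least $2\pi$ apart, so $\|p\|\le n^{Cn}$.

It follows from Lemma 4 that
$$
|\widetilde g_r(\omega)|\le n^{Cn}\|\Lambda_f\|+e^{-cn^2}N(f),\qquad|\omega|\le K_r .
$$
Together with (9), Fourier inversion gives
$$
N(f)=|g_r(z_0)|\le n^{Cn}\|\Lambda_f\|+e^{-cn^2}N(f).
$$
The last term can be absorbed into the left side. ∎

We also need two elementary estimates. For $Q\in\Pi_n$ and $r=0,1$,
$$
\max_{|x|\le n}|F_r(x)|\le e^{Cn^2}\|Q\| . \tag{12}
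$$
Hence, on any fixed bounded set, $F_r$ differs from its Taylor polynomial of degree $n^2$ by at most $e^{Cn^2}n^{-n^2}\|Q\|$. Applying A.2 to that polynomial gives, for a fixed nondegenerate compact interval $I$,
$$
\max_{|x|\le1}|F_r(x)|\le e^{Cn^2}\Big(\max_I|F_r|+n^{-n^2}\|Q\|\Big). \tag{13}
$$
The maxima on the left of (12) and (13) are over complex discs.

**Proof of Proposition 1.** Use Lemma 3 with $\eta/4$ in place of $\eta$. By the minimum principle, $U_0$ attains its minimum at some $t_0\in\operatorname{supp}\lambda_0$. Then $V(t_0)=V'(t_0)=0$, and $\phi(z)=e^{-(\kappa+1)(z-z_0)^2}$. Take
$$
p(x)=x^2\prod_{\nu=1}^{K_0}\Big(1+\frac{x^2}{4\pi^2\nu^2}\Big)\prod_{\nu=1}^{K_1}\Big(1+\frac{x^2}{4\pi^2\nu^2}\Big),\qquad Q^\circ=Q_{p,0}\in\Pi_n .
$$

We first describe $Q^\circ$. The corresponding infinite product is $4\sinh^2(x/2)=e^x-2+e^{-x}$. Let $a_s$ be the coefficients of $p$ and $a_s^\infty$ those of this limit. Then $0\le a_s\le a_s^\infty\le2/s!$, and $a_s\to a_s^\infty$ as $n\to\infty$. By dominated convergence, $\sum_s(a_s^\infty-a_s)s!\,2^{-s}\to0$. Cauchy's estimates on $|w|=2$ and (11) therefore give
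$$
p_j(x)=\phi(j+1)e^x-2\phi(j)+\phi(j-1)e^{-x}+o(1)\,e^{-(j-z_0)^2/2},
$$
uniformly in $j$ and in bounded complex $x$. In particular, $\|Q^\circ\|\le C$. Multiplying by $e^{(j-z_0)u}$ and summing over $J$, we obtain
$$
e^{-z_0u}Q^\circ(u-v,e^u)=\vartheta(u)(2\cosh v-2)+o(1),\qquad\vartheta(u)=\sum_{j\in\mathbb Z}\phi(j)e^{(j-z_0)u}, \tag{14}
$$
uniformly for complex $|u|,|v|\le A+1$. In this range $|\vartheta|\le C$. For real $u$ we have $\vartheta(u)\ge c$, as is seen from the integer $j$ nearest to $z_0$.

We now correct $Q^\circ$. The polynomial $p$ has degree $L$, and $p^{(r)}(2\pi\mathrm i\nu)=0$ for $|\nu|\le K_r$. So (10) and Lemma 5 give
$$
|\Lambda_f(Q^\circ)|\le e^{-cn^2}\|\Lambda_f\|\qquad\text{for all }f\in\mathcal F_n .
$$
By the Hahn–Banach distance formula, there is $Q\in\Pi_n$ with $\|Q-Q^\circ\|\le e^{-cn^2}$ and $\Lambda_f(Q)=0$ for all $f\in\mathcal F_n$. The correction changes the left side of (14) by at most $e^{Cn-cn^2}$. Hence (14) holds for $Q$ too, and $|\Psi|\le C$.

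The functions $F_r$ associated with $Q$ vanish at zero to order greater than $m_rn^2$. By (12) and Schwarz's lemma, $|F_r(u)|\le e^{Cn^2}n^{-m_rn^2}$ for $|u|\le A$. Moreover,
$$
\Psi(u,0)=e^{-z_0u}F_0(u),\qquad\partial_v\Psi(u,0)=-e^{-z_0u}F_1(u).
$$
Since $m_0$ and $2m_1$ are at least $1/3-\eta/2$, both $|\Psi(u,0)|$ and $|\partial_v\Psi(u,0)|^2$ are $o(\varepsilon)$.

Finally, Cauchy's estimates allow us to differentiate (14). For real $u,v\in[-A,A]$ and some constant $c_*>0$,
$$
\partial_v^2\Psi=2\vartheta(u)\cosh v+o(1)\ge4c_* .
$$
Therefore
$$
\Psi(u,v)\ge\Psi(u,0)+v\,\partial_v\Psi(u,0)+2c_*v^2\ge c_*v^2-o(\varepsilon).
$$
Dividing $Q$ by $c_*$ completes the proof. ∎

**Proof of Proposition 2.** a) We may assume that $\eta<1/2$ and $\|Q\|=1$. Suppose that $Q\le\varepsilon=n^{-(1/3+\eta)n^2}$ on the arc. For $x\in I$,
$$
0\le Q(x\pm\sqrt\varepsilon,e^x)\le\varepsilon\pm\sqrt\varepsilon\,\partial_xQ(x,e^x)+e^{Cn}\varepsilon .
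$$
Thus $|\partial_xQ|\le e^{Cn}\sqrt\varepsilon$ on the arc.

Let $d=\lceil(1+\eta)n\rceil$. Apply Lemma 3 with $\eta^2/20$ in place of $\eta$, and Lemma 5 with $d$ in place of $n$. By Lemma 5, the map $f\mapsto\Lambda_f$ is injective. So the functionals $\Lambda_f$ on $\Pi_d$ form a space of dimension at least $(1/2-\eta^2/10)d^2$. The multiples $Qq$, with $q\in\Pi_{d-n}$, form a space of dimension at least $\eta^2d^2/8$. The sum of these dimensions exceeds $\dim\Pi_d$.

Hence there is a nonzero multiple $Z=Qq$ whose coefficients are the numbers $\Lambda_f(x^ly^j)$, for some $f\in\mathcal F_d$. For this pair,
$$
N(f)\le n^{Cn}\|Z\|,\qquad\Lambda_f(Z)\ge\|Z\|^2/\dim\Pi_d . \tag{15}
$$

By A.3, $\|q\|\le4^d\|Z\|$. So $|Z|\le e^{Cn}\varepsilon\|Z\|$ and $|\partial_xZ|\le e^{Cn}\sqrt\varepsilon\|Z\|$ on the arc. By (13) and Cauchy's estimates, the functions $F_0,F_1$ associated with $Z$ satisfy
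$$
|F_0^{(s)}(0)|\le s!\,e^{Cn^2}\varepsilon\|Z\|,\qquad|F_1^{(s)}(0)|\le s!\,e^{Cn^2}\sqrt\varepsilon\|Z\| .
$$
By Cauchy's estimates on $|z|=d$, the coefficient of $z^s$ in $f_r$ has modulus at most $e^{Cn^2}N(f)d^{-s}$. Also, $s!\,d^{-s}\le d^{\,m_rd^2}$ for $s\le m_rd^2$. Consequently,
$$
|\Lambda_f(Z)|\le e^{Cn^2}\big(n^{d^2/3}\varepsilon+n^{d^2/6}\sqrt\varepsilon\big)\|Z\|^2\le n^{-cn^2}\|Z\|^2,
$$
because $(1+\eta)^2/3<1/3+\eta$. This contradicts (15).

b) Diagonalizing a Gram matrix writes $Q$ as a sum of at most $\dim\Pi_n$ squares of polynomials of degree at most $n/2$. One of these polynomials, say $q$, satisfies $\|q\|^2\ge\|Q\|/\dim\Pi_n$. By A.4 and (13),
$$
\max_{x\in I}|q(x,e^x)|\ge e^{-Cn^2}n^{-n^2/8}\|q\| .
$$
The result follows from $Q\ge q^2$. ∎

**Proof of Theorem 1.** a) Let $\mathcal S\subset\mathcal P$ be the triangle of mixtures of the three distributions in Assumption 1 (ii). Let $P_0$ be its barycentre and $\theta_0=\theta(P_0)$. The map
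$$
P\mapsto(x,y)=(\mu_1/\mu_3+\theta_0,\ \mu_2/\mu_3)
$$
is a projective bijection of $\mathcal S$ onto a nondegenerate triangle $K$, and $\theta-\theta_0=\log y-x$. Thus $\theta$ has nonzero gradient on $\mathcal S$. The image of $\mathcal S_0=\{P\in\mathcal S:\theta(P)=\theta_0\}$ contains an arc of $y=e^x$ in the interior of $K$.

For the first term we use the standard second-moment method (Ingster and Suslina, 2003). Choose $P'\in\mathcal S$ such that $P^{(s)}=P_0+s(P'-P_0)$ satisfies $|\theta(P^{(s)})-\theta(P^{(-s)})|\ge cs$ for small $s>0$. Since $P'\le3P_0$, the divergence $\chi=\chi^2(P',P_0)$ is at most $2$.

Draw each population independently and uniformly from $\{P^{(s)},P^{(-s)}\}$. The likelihood ratio of the data with respect to $P_0^{\otimes nk}$ has second moment
$$
\Big\{\frac{(1+s^2\chi)^n+(1-s^2\chi)^n}2\Big\}^k\le\exp(2kn^2s^4).
$$
If $s^2=c/(n\sqrt k)$ with $c$ small, every test of level $\alpha$ has average power at most $\alpha+(1-\alpha-\beta)/2<1-\beta$. On the other hand, $D_k\ge cs^2$ with probability tending to one as $k\to\infty$, uniformly in $n$. Hence $\Delta(k,n)\ge c/(n\sqrt k)$.

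For the second term, let $\varepsilon=n^{-(1/3+\eta)n^2}$. Let $\pi_*$ be the uniform distribution on two fixed points of $\mathcal S$ with different values of $\theta$. We claim that there are probability measures $\pi_0$ on $\mathcal S_0$ and $\pi'$ on $\mathcal S$ such that $\pi_0$ and
$$
\pi_1=\varepsilon\pi_*+(1-\varepsilon)\pi'
$$
have the same moments of degree at most $n$ in the mixing weights.

Otherwise, the two compact convex sets of moment vectors are strictly separated. There is then a polynomial $W$ on $\mathcal S$, of degree at most $n$, with
$$
\max_{\mathcal S_0}W<\varepsilon\int W\,d\pi_*+(1-\varepsilon)\min_{\mathcal S}W .
$$
Subtracting a constant, we may assume that $\min_{\mathcal S}W=0$. The mixing weights are linear forms in $\mu$ that sum to one. Homogenizing, we can thus write $W=\mu_3^nQ(x,y)$ with $Q\in\Pi_n$. Then $Q\ge0$ on $K$, and $Q<e^{Cn}\varepsilon\|Q\|$ on the arc. This contradicts Proposition 2 a), applied with $\eta/2$, and proves the claim.

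The measure $P^{\otimes n}$ is a polynomial of degree $n$ in the mixing weights. So the data have the same law whether the populations are drawn independently from $\pi_0$ or from $\pi_1$. Under $\pi_0$ the null hypothesis always holds. Hence a test of level $\alpha$ has average power at most $\alpha$ under $\pi_1$.

Suppose that $k\varepsilon\ge C$, with $C$ large. By Chebyshev's inequality, with probability greater than $\alpha+\beta$ each atom of $\pi_*$ is drawn at least $k\varepsilon/4$ times. In that event $D_k\ge c\varepsilon$, and it follows that $\Delta(k,n)\ge c\varepsilon$. If instead $k\varepsilon<C$, then $\varepsilon\le n^{-2}$ gives $\varepsilon\le C/(n\sqrt k)$, and the first term already provides the bound.

For the upper bounds, let $\Omega$ be the set of complex $(\mu,t)$ such that $|\mu-\mu(P)|\le1/(2B)$ for some $P\in\mathcal P$ and $\operatorname{dist}(t,\Theta)\le1$. On $\Omega$, both $\mu_2$ and $\mu_3$ lie in the disc
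$$
\mathcal D=\{w:|w-B|\le B-1/(2B)\}.
$$
So $u=\log\mu_2-\log\mu_3$ and $v=\theta-t$ are holomorphic there, and are bounded by $A-1$ for some $A$. If $Q\in\Pi_d$ is given by Proposition 1 with this $A$, then
$$
\mu_3^d\,Q\Big(\frac{\mu_1}{\mu_3}+t,\frac{\mu_2}{\mu_3}\Big)=\mu_2^{z_0}\mu_3^{d-z_0}\,\Psi(u,\theta-t). \tag{16}
$$
The left side is a polynomial in $(t,\mu)$, of degree at most $d$ in $\mu$.

b) Apply Proposition 1 with $d=n$ and $\eta/2$, and let $G_t$ be $B^n$ times (16). On $\mathcal P$, the factor multiplying $\Psi$ lies in $[1,B^{2n}]$. So (4) holds with $\varepsilon=B^{2n}n^{-(1/3-\eta/2)n^2}$. Since $|G_t|\le e^{Cn}$ on $\Omega$, Lemma 1 and Cauchy's estimates in $t$ give (5) with $\zeta=e^{Cn}$. Lemma 2 yields the bound.

c) Here we cancel the factor multiplying $\Psi$ in (16). For $0\le z\le d$, let $q_z$ be the Taylor polynomial of $w^{-z}$ at $w=B$, of degree $C_1d$. On the larger disc $|w-B|\le B-1/(4B)$ we have $|w^{\pm z}|\le(4B)^d$. Thus, for a large enough integer $C_1=C_1(B)$,
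$$
|w^zq_z(w)-1|\le1/4,\qquad w\in\mathcal D .
$$
Take $d=\lfloor n/\{2C_0(2C_1+1)\}\rfloor$, and apply Proposition 1 in degree $d$ with $\eta=1/12$. Let $G_t$ be (16) multiplied by $2q_{z_0}(\mu_2)q_{d-z_0}(\mu_3)$.

The degree of $G_t$ in $\mu$ is at most $n/(2C_0)$. Moreover, $G_t=W(\mu)\Psi(u,\theta-t)$, where $|W|\le4$ on $\Omega$ and $W\ge1$ on $\mathcal P$. So (4) holds with $\varepsilon=4d^{-d^2/4}\le n^{-cn^2}$, and $|G_t|\le C$ on $\Omega$.

By Proposition 1 b) and Cauchy's estimates, $\Psi$ and its first partial derivatives are at most $C(|v|+\sqrt\varepsilon)$ in modulus for $|u|,|v|\le A-1$. Hence $|\nabla G_t(\mu)|^2\le C\{(\theta-t)^2+\varepsilon\}$ on $\mathcal P$. Also,
$$
\sum_{2\le s\le n/(2C_0)}\Big(\frac{C_0s}n\Big)^s\le\frac{C_0^2}{n^2}\sum_{s\ge2}s^22^{2-s}\le\frac C{n^2}.
$$
Lemma 1, applied to $G_t$ and its first two derivatives in $t$, gives (5) with $\zeta=C/n$. Lemma 2 completes the proof. ∎

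**Proof of Corollary 1.** For part 1, let $k\to\infty$ in Theorem 1 a) and b), and recall that $\eta$ is arbitrary. Positivity for small $n$ follows because $\Delta(k,n)$ is nonincreasing in $n$.

In part 2, $n^2\log n\sim(\gamma^2/2)\log k$ and $e^{Cn}=k^{o(1)}$, so the same two bounds give the result.

In part 3, $n^{-cn^2}\le1/(n\sqrt k)$ when $\gamma_0$ is large. The result then follows from a) and c). ∎

## Appendix: Known results used in the proofs

**A.1 (Poincaré–Miranda).** Let two real functions be continuous on a closed rectangle. Suppose that the first has opposite signs on the two vertical sides, and the second has opposite signs on the two horizontal sides. Then they have a common zero.

**A.2 (Bernstein).** For each nondegenerate compact interval $I$ there is $C$ such that every polynomial $p$ of degree at most $N$ satisfies $\max_{|z|\le1}|p(z)|\le C^N\max_I|p|$.

**A.3 (Mahler, 1962).** If $Q$ and $q$ are polynomials in two variables and $Qq$ has degree at most $d$, then $\|Q\|\,\|q\|\le4^d\|Qq\|$.

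**A.4 (Coman and Poletsky, 2003).** There is an absolute constant $C$ such that every polynomial $q$ in two variables, of degree at most $d$ with $d\ge1$, satisfies
$$
\max_{|z|,|w|\le1}|q(z,w)|\le\exp\big(\tfrac12d^2\log d+Cd^2\big)\max_{|z|\le1}|q(z,e^z)| .
$$
By Cauchy's estimates, the left side may be replaced by $\|q\|$ after increasing $C$.
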